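# Sound and Complete Tests for Causal Effects Under Self-Censoring, With or Without a Randomized Incentive

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal effects when the outcome influences whether it is reported and the causal graph, which may contain latent variables, is unknown. Chen, Malinsky and Bhattacharya [2023] gave tests, built on a randomized incentive to respond, that suffice to certify a backdoor set for which the treatment is a shadow variable. We strengthen their theorem in two ways. First, no incentive is needed. Two conditions on the conditional independence graphs of the respondents certify the same conclusion, and they succeed whenever the observable independences imply it. Second, when an incentive is available and the outcome is binary, we give a necessary and sufficient condition on the Markov equivalence class for the observed law to determine the effect. The condition can be checked from the observed law, and it allows treatment to affect response directly. When it fails, some law from the class is compatible with an interval of effects.

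## 1 Introduction

An outcome is self-censoring if its value affects the chance that it is recorded. Estimating a treatment effect on such an outcome requires two corrections. Confounding is removed by adjusting for a backdoor set [Pearl, 1995]. Nonresponse bias is removed with a shadow variable, which predicts the outcome and is independent of response given the outcome and covariates [d'Haultfœuille, 2010; Miao et al., 2015]. Both corrections depend on the absence of edges from a graph that is seldom known.

Chen et al. [2023, Theorem 2] showed that, under faithfulness, four tests can establish that these edges are absent. Their method needs a randomized incentive that affects response only, and they ask how far this requirement can be relaxed. Their conditions are also only sufficient: they exhibit a graph in which the effect is identified but their tests cannot show it.

We remove the requirement and close the gap between sufficiency and necessity.

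- **Without an incentive** (Theorem 2), two tests on complete cases yield the conclusion of Chen et al. They pass exactly when the observable independences imply that conclusion. For binary outcomes they pass exactly when those independences guarantee identification by any method.
- **With an incentive** (Theorem 3), we characterize identification from the entire observed law for binary outcomes. The criterion covers the unresolved graph of Chen et al., as well as graphs in which the treatment is not a shadow variable.

**Related work on self-censoring**: Li et al. [2023] weaken the completeness condition of the shadow variable method. Zuo and Yang [2026] allow missing covariates and treatment, and Díaz [2026] treats longitudinal data. These papers take the shadow variable as given. Without missing data, Entner et al. [2013] gave rules for covariate selection that are complete relative to an independence oracle; see also Huber and Kueck [2022] and Li et al. [2024]. Our tests T4 and T5 are forms of their first rule. The device of adding an undetectable confounder appears there and in Zhang [2008]. Testing on complete cases and after reweighting is used in causal discovery by Strobl et al. [2018] and Tu et al. [2019]. We know of no earlier completeness theorem for the present problem.

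## 2 Motivating Example

Suppose a clinic offers a smoking cessation program $A$ and later asks by telephone whether each patient smokes ($Y$). Smokers are less willing to answer, and no incentive was offered. The records include distance to the clinic $W$, which affects enrollment, and telephone reception $V$, which affects response. Place of residence makes $W$ and $V$ dependent. The analyst does not know the roles of these two covariates.

Among respondents, the conditional independence graph is the cycle $W - A - Y - V - W$. The outcome has a neighbor that the treatment lacks, and the treatment has two neighbors that are not adjacent. We will show that the first feature certifies the treatment as a shadow variable, and that the second then rules out unmeasured confounding.

## 3 Model and Problem Setup

Let $\mathbf X$ be the observed pre-treatment covariates, including the incentive if there is one. Let $\mathbf U$ be latent covariates, $A$ a binary treatment, $Y$ the outcome had it been observed, and $R$ its response indicator. Put $\mathbf O=\mathbf X\cup\{A,Y,R\}$. A *model* is a causal DAG $\mathcal G$ on $\mathbf O\cup\mathbf U$ together with the law of each vertex given its parents. We keep the numbering of assumptions in Chen et al.

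- **(M1)** $\mathbf X$, $A$ and $R$ are always recorded, and $Y$ is recorded exactly when $R=1$. The law of the record is the *observed law*.
- **(M2)** The edges $A\to Y\to R$ are present.
- **(M3)** A designated $I\in\mathbf X$ has no parents, and $R$ is its only child.
- **(M4)** Edges respect the order $\mathbf X\cup\mathbf U<A<Y<R$.

All graphs satisfy M1, M2 and M4. **M3 is assumed only where stated.** Our M3 includes the edge $I\to R$, which Chen et al. verify by their test C1.

We assume $0<p(A=1\mid\mathbf X)<1$ and $p(R=1\mid \mathbf X,A,Y)>0$. We use the faithfulness assumption of Chen et al., but only on $\mathbf O$. That is, independences on $\mathbf O$ coincide with d-separations, and an independence involving $Y$ holds given $R=1$ exactly when it holds given $R$.

For necessity we work in a smaller class. A model is *regular* if $Y$ is binary, all variables are finite-valued, all conditional probability tables are positive, and any two vertices of $\mathbf O$ that are d-connected given $\mathbf Z\subseteq\mathbf O$ are dependent in every stratum of $\mathbf Z$. Regular models satisfy the positivity and faithfulness assumptions above.

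On a fixed DAG, regularity is an open condition. With binary vertices it holds for almost all tables. Indeed, Meek [1995] provides tables with dependence in some stratum, relabeling states moves the dependence to any stratum, and a nonzero polynomial vanishes only on a null set.

A d-separation statement on $\mathbf O$ is *observable* if it omits $Y$ or conditions on $R$. The *pattern* of $\mathcal G$ is the set of observable statements that hold in it. By faithfulness, the observed law determines the pattern.

### Target of Inference

The target is the average causal effect (ACE), $\mathbb E[Y(1)-Y(0)]$, where the potential outcomes $Y(a)$ are integrable. We call $\mathbf Z\subseteq\mathbf X$ *valid* if it is a backdoor set for the effect of $A$ on $Y$ and $\mathbf Z\cup\{Y\}$ d-separates $A$ from $R$. This is the conclusion of Chen et al.'s theorem, since relevance of $A$ follows from M2 and faithfulness.

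## 4 Identification

We use the standard shadow variable argument, in a form that lets the two corrections use different covariates. Let $\mathbf K\subseteq\mathbf X$, and partition $\mathbf K\cup\{A\}$ into $\mathbf S$ and $\mathbf C$. The *completeness condition* requires that, for every $h(Y,\mathbf C)$ with $Rh$ integrable, $\mathbb E[Rh\mid\mathbf K,A]=0$ implies $Rh=0$ almost surely.

This is a property of the observed law. For binary $Y$, it holds if $Y$ and $\mathbf S$ are dependent among respondents in every stratum of $\mathbf C$.

**Theorem 1** (after d'Haultfœuille, 2010; Miao et al., 2015; Chen et al., 2023). *Suppose $R\perp\!\!\!\perp\mathbf S\mid Y,\mathbf C$ and the completeness condition holds. Then*

$$\mathbb E[R\,w(Y,\mathbf C)\mid\mathbf K,A]=1\tag{1}$$

*has a unique solution $w$, and weighting by $Rw$ recovers the law of $(\mathbf K,A,Y)$. If $\mathbf B\subseteq\mathbf K$ is a backdoor set, then*

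$$\mathbb E[Y(a)]=\mathbb E\left[\frac{R\,w(Y,\mathbf C)\,\mathbb I(A=a)\,Y}{p(A=a\mid\mathbf B)}\right].\tag{2}$$

The solution $w$ is the inverse response probability; the proof is in Appendix A. Our task is to find $\mathbf K$, $\mathbf S$ and $\mathbf B$ without knowing the graph.

## 5 Tests for Identification Conditions

### 5.1 Method

For $\mathbf K\subseteq\mathbf X$ write $\mathbf K^-=\mathbf K\cup\{A,Y\}$ and $\mathbf K^+=\mathbf K\cup\{A,Y,R\}$. The *respondent graph* $\Gamma(\mathbf K)$ joins two vertices of $\mathbf K^-$ if they are dependent given the rest of $\mathbf K^-$ and $R=1$. The graph $\Delta(\mathbf K)$ is defined in the same way without conditioning on $R$. Let $N[V]$ consist of $V$ and its neighbors. Our tests on $\mathbf K$ are:

- **(T1)** $N[Y]\not\subseteq N[A]$ in $\Gamma(\mathbf K)$.
- **(T2)** $N[A]$ is not a clique in $\Gamma(\mathbf K)$.
- **(T3)** (Under M3.) $I\in\mathbf K$ and $N[Y]\not\subseteq N[I]$ in $\Gamma(\mathbf K)$.
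- **(T4)** $N[A]\not\subseteq N[Y]$ in $\Gamma(\mathbf K)$.
- **(T5)** $N[A]\not\subseteq N[Y]$ in $\Delta(\mathbf K)$.

Tests T1–T4 use only complete cases. Test T5 is applied only within a margin recovered by Theorem 1.

To analyze the tests, let $\mathcal G[\mathbf T]$ be the latent projection of $\mathcal G$ onto $\mathbf T\subseteq\mathbf O$. The *district* $D_V$ of $V$ in $\mathbf T$ is its connected component under the bidirected edges of $\mathcal G[\mathbf T]$. The *family* $F_V$ consists of $D_V$ and its parents. The *augmented graph* $\operatorname{Aug}(\mathbf T)$ joins two vertices if some family contains both. We use the criterion of Richardson [2003]:

> **(R)** If every vertex of $\mathbf T$ is an ancestor of $\mathbf E\cup\mathbf F\cup\mathbf Z\subseteq\mathbf T$, then $\mathbf Z$ d-separates $\mathbf E$ from $\mathbf F$ if and only if it separates them in $\operatorname{Aug}(\mathbf T)$.

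Each vertex counts as its own ancestor, and $\operatorname{an}(\cdot)$ denotes ancestors in $\mathbf O$. If $\mathbf T$ is *ancestral*, meaning $\mathbf T=\operatorname{an}(\mathbf T)$, then $\mathcal G[\mathbf T]$ is an induced subgraph of $\mathcal G[\mathbf O]$. Districts and families can therefore only shrink on passing to an ancestral subset. Adding $V\leftrightarrow V'$ to $\mathcal G$ means adding a latent common parent.

By (R) and faithfulness, $\Gamma(\mathbf K)$ is $\operatorname{Aug}(\mathbf K^+)$ with $R$ deleted. A vertex belongs only to its own family and those of its children. Hence, with families taken in $\mathbf K^+$,

$$N[Y]=(F_Y\cup F_R)\setminus\{R\},\qquad (F_A\cup F_Y)\setminus\{R\}\subseteq N[A]\subseteq F_A\cup F_Y\cup F_R.\tag{3}$$

The first inclusion is an equality if $A\to R$ is absent. Under M3, $N[I]=F_R\setminus\{R\}$ when $I\in\mathbf K$. Similarly $\Delta(\mathbf K)=\operatorname{Aug}(\mathbf K^-)$, so T5 says that $F_A\not\subseteq F_Y$ in $\mathbf K^-$.

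**Lemma 1.** *Let $\mathbf K\subseteq\mathbf X$.*

1. *If $\mathbf S\subseteq\mathbf K\cup\{A\}$ is disjoint from $F_R$ in $\mathbf K^+$, then $\mathbf K^-\setminus\mathbf S$ d-separates $\mathbf S$ from $R$. T1 gives this disjointness for $\mathbf S=\{A\}$, and so excludes $A\to R$. T3 gives it for $\mathbf S=N[Y]\setminus N[I]$.*
2. *If $D_A\ne D_Y$ in $\mathbf K^+$ or in $\mathbf K^-$, then $\mathbf K$ is a backdoor set. T4 gives $D_A\neq D_Y$ in $\mathbf K^+$, as does T2 when $A\to R$ is absent. T5 gives $D_A\neq D_Y$ in $\mathbf K^-$.*

*Proof.* (1) The only family containing $R$ is $F_R$, so (R) gives the d-separation. By (3), a vertex of $N[Y]\setminus N[A]$ lies outside $F_Y$, hence in $F_R$. It is not adjacent to $A$, so $A\notin F_R$. The claim for T3 follows from $N[I]=F_R\setminus\{R\}$.

(2) Districts that differ in $\mathbf K^+$ also differ in $\mathbf K^-$. Once the edges out of $A$ are deleted, $A$ and $Y$ are childless in $\mathbf K^-$. They then share no family, so $\mathbf K$ d-separates them. Each of T4 and T5 supplies a vertex in $F_A\setminus F_Y$. Finally, if $A\to R$ is absent and $D_A=D_Y$, then $N[A]=F_Y\setminus\{R\}$ is a clique and T2 fails. ∎

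Different tests may pass on different sets, which we need to combine. Let $\overline{\mathbf K}=\mathbf X\cap\operatorname{an}(\mathbf K^+)$, and call $\mathbf K$ *closed* if $\mathbf K=\overline{\mathbf K}$. The ancestral sets containing $R$ are exactly the sets $\mathbf K^+$ with $\mathbf K$ closed.

**Lemma 2.** *If $\mathbf K$ passes one of T1–T4, then $\overline{\mathbf K}$ passes the same test. Hence an inclusion-maximal set passing such a test is closed.*

*Proof.* By (R), two vertices are adjacent in $\Gamma(\mathbf K)$ exactly when $\Gamma(\overline{\mathbf K})$ joins them by a path with interior in $\overline{\mathbf K}\setminus\mathbf K$. Suppose $N[V]\subseteq N[V']$ in $\Gamma(\overline{\mathbf K})$, with $V,V'\in\mathbf K^-$. Any such path from $V$ to a vertex other than $V'$ can start from $V'$ instead, so the inclusion holds in $\Gamma(\mathbf K)$.

Suppose next that $N[A]$ is a clique in $\Gamma(\overline{\mathbf K})$. Two such paths from $A$ to distinct vertices have equal or adjacent second vertices, so they can be joined without using $A$. Thus $N[A]$ is a clique in $\Gamma(\mathbf K)$. ∎

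For $W\in\mathbf X\setminus\{I\}$ and $\mathbf Z\subseteq\mathbf X\setminus\{I,W\}$, the remaining tests of Chen et al. are

$$\text{(C2) } A\perp\!\!\!\perp I\mid Y,R=1,\mathbf Z,\qquad \text{(C3) } W\not\perp\!\!\!\perp R\mid\mathbf Z,\qquad \text{(C4) } W\perp\!\!\!\perp R\mid A,\mathbf Z.$$

Our tests pass whenever theirs do. Under M3, C2 makes $\mathbf Z\cup\{I\}$ pass T1 and T3. For $\mathbf K=\mathbf Z\cup\{W\}$, C4 and (R) show that $W$ is adjacent to neither $R$ nor $Y$ in $\operatorname{Aug}(\mathbf K^+)$. Then C3 forces $W$ to be adjacent to $A$, so $\mathbf K$ passes T2 and T4.

### 5.2 Completeness Without an Incentive

**Theorem 2.** *The following are equivalent.*

- *(a) Some set passes T1 and some set passes T2.*
- *(b) There is a set $\mathbf Z$ that is valid in every graph with the pattern of $\mathcal G$.*
- *(c) Any two regular models with the pattern of $\mathcal G$ and the same observed law have the same ACE.*

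*Under (a), one may take $\mathbf Z=\mathbf K_1\cap\mathbf K_2$, where $\mathbf K_1$ and $\mathbf K_2$ are any inclusion-maximal sets passing T1 and T2 respectively. Statements (a) and (b) remain equivalent if all graphs are required to satisfy M3.*

The proof uses two constructions.

**Lemma 3.** *Let $V\in\{A,R\}$, and suppose adding $V\leftrightarrow Y$ to $\mathcal G$ changes no d-separation on $\mathbf O$. For every regular model on $\mathcal G$, there are regular models on the enlarged graph with the same observed law whose ACEs fill an open interval.*

*Proof.* Let the new latent $L$ be uniform on $\{-1,1\}$. Fix a small $\varepsilon>0$ and multiply the table entries for $V=1$ by $1+\varepsilon L$. Add $sA(L-\varepsilon)$ to the table entries for $Y=1$. Define the entries for the value $0$ by complementation. We have

$$\mathbb E[1+\varepsilon L]=1,\qquad \mathbb E[(1+\varepsilon L)(L-\varepsilon)]=0 .$$

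If $V=A$, averaging over $L$ therefore restores the law of $\mathbf O$. If $V=R$, it restores $p(\mathbf x,a,y,R=1)$, while $p(\mathbf x,a)$ is untouched. In both cases the observed law is unchanged and the ACE moves by $-s\varepsilon$. For small $|s|$ the tables are positive and the law of $\mathbf O$ is close to the original, so the model is regular. ∎

The second construction exchanges the outcome and response mechanisms. It resembles the labeling ambiguity in partially observed probit models [Poirier, 1980].

**Lemma 4.** *If $\mathcal G$ contains $A\to R$, there are two regular models, one of them on $\mathcal G$, with the same observed law and different ACEs.*

*Proof.* Take all variables binary. Let $\mathbf P$ be the parents of $Y$, and let $\mathbf Q$ be the parents of $R$ other than $Y$. Both sets contain $A$. Choose tables $f(y\mid\mathbf P)$ and $g(y\mid\mathbf Q)$.

The first model draws $Y$ from $f$ and sets $R=1$ with probability $g(Y\mid\mathbf Q)$. The second draws $Y$ from $g$ and sets $R=1$ with probability $f(Y\mid\mathbf P)$. All other tables are shared. Both graphs satisfy M2 and M4, and both models give

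$$p(\mathbf x,a,y,R=1)=\sum_{\mathbf u}p(\mathbf x,\mathbf u,a)\,f(y\mid\mathbf P)\,g(y\mid\mathbf Q).$$

Their observed laws thus agree. The difference of their ACEs is a polynomial in the tables, and it is nonzero when $f$ copies $A$ and $g$ is constant. Appendix B shows that each model is regular for almost all tables. Almost any choice of tables therefore works. ∎

*Proof of Theorem 2.* (a)⇒(b). Fix any graph with the pattern of $\mathcal G$. It has the same respondent graphs, so $\mathbf K_1$ and $\mathbf K_2$ are closed in it by Lemma 2. By Lemma 1, $A\notin F_R$ in $\mathbf K_1^+$, the edge $A\to R$ is absent, and $D_A\ne D_Y$ in $\mathbf K_2^+$. These properties pass to the ancestral subset $\mathbf Z^+$. Lemma 1 now shows that $\mathbf Z$ is valid.

(b)⇒(c). Apply Theorem 1 with $\mathbf K=\mathbf B=\mathbf Z$ and $\mathbf S=\{A\}$. The completeness condition follows from $A\to Y$ and regularity.

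Now suppose (a) fails. We build a graph $\mathcal G'$ with the same ancestral sets as $\mathcal G$ and the same $\Gamma(\mathbf K)$ for each closed $\mathbf K$.

- If no set passes T1, add $A\to R$ if it is absent. This only puts $A$ in $F_R$. It adds no edge to $\Gamma(\mathbf K)$, because $F_R\setminus\{R\}\subseteq N[Y]\subseteq N[A]$.
- Otherwise no set passes T2. Add $A\leftrightarrow Y$. This only merges $F_A$ with $F_Y$. It adds no edge to $\Gamma(\mathbf K)$, because $(F_A\cup F_Y)\setminus\{R\}$ lies in the clique $N[A]$.

We check that $\mathcal G'$ has the pattern of $\mathcal G$. Statements involving neither $Y$ nor $R$ are unaffected. By (R), a statement that conditions on $R$ is a separation in $\Gamma(\mathbf K)$ for a closed $\mathbf K$. Any other observable statement has $R$ on one side and omits $Y$. In $\operatorname{Aug}(\mathbf K^+)$, the vertex $Y$ is adjacent to $R$ and to every other neighbor of $R$. The statement is therefore equivalent to the separation in $\Gamma(\mathbf K)$ obtained by replacing $R$ with $Y$.

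No set is valid in $\mathcal G'$, so (b) fails. Both additions preserve M3, which proves the last assertion of the theorem.

In the first case, Lemma 4 applied to $\mathcal G'$ refutes (c), since regular models with the same observed law have the same pattern. In the second case, apply Lemma 3 with $V=A$ to a regular model on $\mathcal G'$. ∎

### 5.3 Completeness With an Incentive

The exchange in Lemma 4 would turn an incentive into a cause of the outcome, which M3 forbids. Under M3, covariates can therefore be certified as shadow variables as well. The next theorem accounts for every way of using the observed law.

**Theorem 3.** *Let all models satisfy M3. The following are equivalent.*

- *(a) Some set passes T3, and in addition either some set passes T4, or T5 is passed by a subset of a set that passes T3.*
- *(b) If a regular model has the same d-separations on $\mathbf O$ as $\mathcal G$, then every regular model with its observed law, on any graph, has its ACE.*

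*Under (a), formula (2) applies with $\mathbf S=N[Y]\setminus N[I]$ in $\Gamma(\mathbf K)$ and whichever of these choices is available:*

- *$\mathbf K$ is maximal for T3, and $\mathbf B=\mathbf K\cap\mathbf K'$ with $\mathbf K'$ maximal for T4;*
- *$\mathbf K$ passes T3, and $\mathbf B\subseteq\mathbf K$ passes T5.*

*This formula holds on arbitrary state spaces under the completeness condition. If (a) fails, some regular model with the d-separations of $\mathcal G$ shares its observed law with regular models whose ACEs fill an open interval.*

*Proof.* Assume (a). Lemma 1 gives the independence needed in Theorem 1. In the first choice, $\mathbf K$ and $\mathbf K'$ are closed by Lemma 2, so $D_A\ne D_Y$ passes from $(\mathbf K')^+$ to $\mathbf B^+$. In both choices $\mathbf B$ is a backdoor set by Lemma 1, and (2) follows.

In a regular model the completeness condition holds, because $\mathbf S$ contains a neighbor of $Y$ in $\Gamma(\mathbf K)$. Two regular models with the same observed law have the same respondent graphs. For $\mathbf K$ passing T3, they also have the same recovered law of $(\mathbf K,A,Y)$, and hence the same $\Delta(\mathbf B)$ for each $\mathbf B\subseteq\mathbf K$. So one instance of (2) applies to both, which proves (b).

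Appendix C proves the last assertion, and with it the converse. ∎

The difficulty in the converse is that adding $A\leftrightarrow Y$ may remove d-separations that are not observable. A faithful alternative model must violate each corresponding independence while keeping the observed law fixed. We arrange this by changing the law only among nonrespondents.

### 5.4 Limitations

The two theorems use different notions of completeness. Theorem 2 concerns what follows from the observable independences. Theorem 3 concerns the whole observed law, and we have not proved its analogue without M3.

As usual, non-identification means that some law from the class is ambiguous, and other laws from it may not be. Our alternative models are faithful but need not be generic. Assumptions stronger than faithfulness may therefore identify more. For nonbinary outcomes the tests remain sound, but the completeness condition must be checked separately.

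## 6 Estimation Procedure

Without an incentive, examine subsets of $\mathbf X$ in order of decreasing size. The first sets to pass T1 and T2 are maximal, and their intersection is valid.

With an incentive, search in the same way for T3 and T4. If no set passes T4, solve (1) on each maximal set passing T3 and apply T5 to its subsets in the reweighted law.

Once $\mathbf K$, $\mathbf S$ and $\mathbf B$ are found, estimate $w$ from (1), fit $p(A\mid\mathbf B)$, and take the sample version of (2). Our guarantees concern the population versions of these steps.

### Complexity of the Search Procedure

With $n=|\mathbf X|$, the search involves $O(n^2 2^n)$ distinct independence statements. If each covariate is known to be an ancestor of treatment, outcome or response, then $\mathbf X$ is the only closed set. By Lemma 2, T1–T4 then need only the graph $\Gamma(\mathbf X)$, which takes $O(n^2)$ tests.

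## 7 Examples

Each graph below contains $A\to Y\to R$ and the listed edges. Theorem 2 of Chen et al. certifies none of them. The entries follow from (3) and its analogue for $\Delta$, with $\mathbf K=\mathbf X$ unless another set is shown.

| Further edges | Obstacle to the earlier theorem | Certificate |
|---|---|---|
| $W\to A$, $V\to R$, $V\leftrightarrow W$ | No variable satisfies M3 | T1, T2 |
| $I\to R$, $W\to A$, $W\to R$, $S\to Y$ | C4 always fails | T1, T2 |
| $I\to R$, $W\to A$, $S\to Y$, $A\to R$ | $A$ is not a shadow variable | T3, T4 |
| $I\to R$, $W\to A$, $A\leftrightarrow C\leftrightarrow Y$, $C\to R$ | No single set is valid | T3; T5 on $\{W\}$ |
| $I\to R$, $W_1\to R$, $W_2\to Y$, $A\leftarrow W_3\to Y$, $A\leftrightarrow W_1\leftrightarrow W_2$ | C4 always fails | T3; T5 on $\{W_1,W_2,W_3\}$ |

The first row is the example of Section 2. The last is Figure 5 of Chen et al., their example of an identified effect that their tests cannot verify. There, reweighting reveals the independence $W_1\perp\!\!\!\perp Y\mid A,W_2,W_3$, which is invisible among respondents.

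## 8 Conclusion

A shadow variable and a backdoor set can be certified from complete cases without a randomized incentive, and T1 and T2 do so whenever the observable independences allow it. With an incentive and a binary outcome, T3–T5 characterize when the observed law is guaranteed to determine the effect. Open problems include the corresponding characterization without an incentive, and inference that accounts for the search.

# Appendix

## A Proof of Theorem 1

Put $w=1/p(R=1\mid Y,\mathbf C)$. The assumed independence gives $\mathbb E[Rw\mid\mathbf K,A,Y]=1$. Hence $w$ solves (1), and $\mathbb E[Rw\varphi]=\mathbb E[\varphi]$ for each integrable $\varphi(\mathbf K,A,Y)$. By the completeness condition, any two solutions agree almost surely on $R=1$. Taking $\varphi=\mathbb I(A=a)Y/p(A=a\mid\mathbf B)$ and using the backdoor formula gives (2). ∎

## B Regularity of the Models in Lemma 4

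By symmetry it suffices to treat the first model. Form a DAG $\mathcal H$ from $\mathcal G$ by deleting $Y\to R$ and renaming $R$ as $Y'$. Give $Y'$ the table $g$. The model is then obtained by setting $R=\mathbb I(Y=Y')$.

Let $u,v$ be d-connected given $\mathbf Z$ in $\mathcal G$. We use the walk form of d-connection, in which all colliders lie in the conditioning set and all non-colliders lie outside it. The determinant of the $2\times2$ table $p(u,v,\mathbf z)$ is a polynomial in the tables of $\mathcal H$. We need one choice of tables, possibly with zero entries, at which it is nonzero.

This family of laws is closed under relabeling any variable. To relabel $R$, relabel $Y'$; to relabel $Y$, relabel both $Y$ and $Y'$. So we may take every coordinate of $\mathbf z$ to be $1$. Tables not specified below are generic, so that d-connections among the unmodified vertices of $\mathcal H$ give dependence in every stratum. Write $\sim$ for d-connection in $\mathcal H$ given $\mathbf Z'=\mathbf Z\setminus\{R\}$.

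**Case 1: $R$ does not occur, or $Y\in\mathbf Z$.** A connecting walk cannot use $Y\to R$, so it is also a connecting walk in $\mathcal H$. Since $R=Y'$ when $Y=1$, generic tables suffice.

**Case 2: $v=R$ and $Y\notin\mathbf Z$.** Stop the walk when it first meets $\{Y,R\}$. This shows that $u=Y$, $u\sim Y$ or $u\sim Y'$. In the first two cases set $Y'\equiv1$, so that $R=Y$. In the third set $Y\equiv1$, so that $R=Y'$.

**Case 3: $v=Y$ and $R\in\mathbf Z$.** In the same way, $u\sim J$ for some $J\in\{Y,Y'\}$. Make the other of these two vertices an independent fair coin. Then $p(u,Y=y,\mathbf z',R=1)=\frac12p(u,J=y,\mathbf z')$, which has nonzero determinant.

**Case 4: $R\in\mathbf Z$ and $Y$ does not occur.** If $u\sim v$, make $Y'$ an independent fair coin. Otherwise the walk meets $\{Y,R\}$, so each of $u,v$ is connected to $Y$ or $Y'$. If both are connected to the same $J\in\{Y,Y'\}$, they are d-connected given $\mathbf Z'\cup\{J\}$. Set the other vertex equal to $1$, so that $R=J$.

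Up to exchanging $u$ and $v$, it remains to treat $u\sim Y$, $v\sim Y'$, $u\not\sim Y'$ and $u\not\sim v$. Connecting walks from $u$ to $Y$ and from $v$ to $Y'$ are then disjoint. Indeed, a shared vertex in $\mathbf Z'$ would give $u\sim v$. A shared vertex outside $\mathbf Z'$ is an endpoint or a non-collider of the second walk. Stopping there, or continuing along an edge of the second walk that points out of it, would give $u\sim v$ or $u\sim Y'$.

Keep only the edges of these two walks, and use generic tables on that subgraph. Then $(u,Y)$ and $(v,Y')$ are independent given $\mathbf Z'$, and

$$p(u,v,R=1\mid\mathbf z')=\tfrac12\,p(u\mid\mathbf z')\,p(v\mid\mathbf z')\,(1+\alpha_u\beta_v),$$

where $\alpha_u=\mathbb E[2Y-1\mid u,\mathbf z']$ and $\beta_v=\mathbb E[2Y'-1\mid v,\mathbf z']$. The determinant is a positive multiple of $(\alpha_0-\alpha_1)(\beta_0-\beta_1)$, which is nonzero. ∎

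## C Proof of Necessity in Theorem 3

Suppose first that no set passes T3. Every closed $\mathbf K$ contains $I$, so $F_Y\subseteq F_R$ in $\mathbf K^+$. Adding $Y\leftrightarrow R$ therefore changes the augmented graph of no ancestral set. Lemma 3 with $V=R$ finishes this case.

From now on, suppose that:

- some set $\mathbf K_*$ passes T3, and it is closed by Lemma 2;
- no set passes T4;
- no subset of a set passing T3 passes T5.

We use the maximal ancestral graph of $\mathcal G$ on $\mathbf O$ [Richardson and Spirtes, 2002]. It joins two vertices exactly when no subset of the other vertices of $\mathbf O$ d-separates them. The edge is directed if one endpoint is an ancestor of the other, and is bidirected otherwise. This graph has the same separations and ancestor relations on $\mathbf O$ as $\mathcal G$.

Replacing each bidirected edge by a latent parent gives a DAG satisfying M2–M4. For M3, note that $I$ is marginally d-separated from every other vertex except $R$. The tests and the claim depend only on d-separations on $\mathbf O$, so we may take $\mathcal G$ to be this DAG. In particular, if $C\leftrightarrow R$ then $C\notin\operatorname{an}(R)$.

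**Step 1.** *For each closed $\mathbf K$, a single family of $\mathbf K^+$ contains $F_A\cup F_Y$.*

If $\mathbf K$ fails T3, then $N[A]\subseteq N[Y]\subseteq N[I]$. By (3), $F_A\cup F_Y\subseteq F_R$.

If $\mathbf K$ passes T3, then $F_Y\not\subseteq F_R$, so $D_Y\neq D_R$ in $\mathbf K^+$. Let $D$ be the district of $A$ in $\mathbf K^-$, and suppose $C\leftrightarrow R$ for some $C\in D$. Then $Y\notin D$, and $C$ is not an ancestor of $Y$.

Inside $\mathbf T=\operatorname{an}(D\cup\{Y\})\subseteq\mathbf K^-$, follow directed edges from $C$ until reaching a vertex $W$ with no child in $\mathbf T$. Since $W\ne Y$, we have $W\in D$. Thus $W\in F_A\setminus F_Y$ in $\mathbf T$. So $\mathbf T\cap\mathbf X\subseteq\mathbf K$ passes T5, a contradiction.

Hence neither $D_A$ nor $D_Y$ contains $R$, and the families $F_A$ and $F_Y$ are the same in $\mathbf K^+$ as in $\mathbf K^-$. Since $\mathbf K$ fails T5, $F_A\subseteq F_Y$.

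**Step 2.** Let $\mathbf M$ be the set of covariates $W$ such that $W\leftrightarrow R$ and some bidirected path from $A$ to $W$ has its interior in $\mathbf X\cap\operatorname{an}(R)$.

*If $\mathbf T=\mathbf B^-$ is ancestral and $F_A\not\subseteq F_Y$ in $\mathbf T$, then the district $D$ of $A$ in $\mathbf T$ meets $\mathbf M$.*

Note that $Y\notin D$. Suppose $D\subseteq\operatorname{an}(R)$. Passing to $\mathbf T\cap\operatorname{an}(R)$ then preserves $F_A$ and does not enlarge $F_Y$. So $\mathbf B\cap\operatorname{an}(R)\subseteq\mathbf K_*$ passes T5, a contradiction.

We can therefore follow a bidirected path in $D$ from $A$ to its first vertex $W$ outside $\operatorname{an}(R)$. Let $\mathbf K=\mathbf X\cap\operatorname{an}(\{W,R\})$. In $\mathbf K^+$, the vertex $W$ is childless and belongs to $D_A$. Since T4 fails, $W\in N[Y]$ in $\Gamma(\mathbf K)$.

In the ancestral set $\mathbf T\cap\mathbf K^+$, the vertex $W$ is childless, lies in $D_A$, and lies outside $D_Y$. So $\mathbf B\cap\mathbf K$ passes T5, and $\mathbf K$ must fail T3. It follows that $W\in N[I]\subseteq F_R$ in $\mathbf K^+$.

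Thus $W$ and $R$ are adjacent in the augmented graph of every ancestral set containing both. By (R), no set d-separates them. Neither is an ancestor of the other, so $W\leftrightarrow R$ and $W\in\mathbf M$.

**Step 3.** Form $\mathcal G'$ by adding $W\leftrightarrow Y$ for each $W\in\mathbf M$.

*The graphs $\mathcal G$ and $\mathcal G'$ agree on all d-separation statements on $\mathbf O$ that involve $R$. Adding $A\leftrightarrow Y$ to $\mathcal G'$ changes no d-separation on $\mathbf O$.*

We compare the augmented graphs of ancestral sets. Those omitting $Y$ are unaffected by either addition.

In $\mathbf K^+$ with $\mathbf K$ closed, every vertex of $\mathbf M\cap\mathbf K$ lies in $D_A$. The additions can therefore only merge $D_A$ with $D_Y$. By Step 1 this leaves $\operatorname{Aug}(\mathbf K^+)$ unchanged.

The remaining ancestral sets have the form $\mathbf B^-$. If $D_A$ meets $\mathbf M$ there, then $A$ and $Y$ already share a district in $\mathcal G'$. Otherwise Step 2 gives $F_A\subseteq F_Y$ in $\mathcal G$. In $\mathcal G'$, either the two districts coincide, or $F_A$ is unchanged and $F_Y$ has not shrunk. In each case adding $A\leftrightarrow Y$ creates no new adjacency.

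**Step 4.** *There are regular models $p$ and $p'$ with the same observed law, whose graphs have projections $\mathcal G[\mathbf O]$ and $\mathcal G'[\mathbf O]$.*

Take all variables binary. Fix a regular model $p_0$ on $\mathcal G$, and let $\pi$ be its table for $R=1$. Fix $\varepsilon\in(0,1)$ so that $\pi(1+\varepsilon)^{|\mathbf M|}<1$ at every entry. Let $L_W$ be the new latent parent of $W$ and $Y$ in $\mathcal G'$.

View the tables of $p_0$ as tables on $\mathcal G'$ that ignore the $L_W$, with each $L_W$ uniform. On $\mathcal G'$ with $R$ removed, choose generic tables within $\eta$ of these, and call the resulting law $q$. Every d-connection of $\mathcal G'$ that omits $R$ gives dependence under $q$ in every stratum.

Define $p$ on $\mathcal G$ by averaging each table of $q$ over the independent variables $L_W$ and using $\pi$ for $R$. For small $\eta$ this model is close to $p_0$, hence regular. For $W\in\mathbf M$, write its table under $q$ as $k_W+d_W$, where $k_W$ is its table under $p$.

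To define $p'$, add independent uniform signs $\tau_W$, each a parent of $W$ and $R$. They leave the projection $\mathcal G'[\mathbf O]$ unchanged, because $W\leftrightarrow R$ is already present. Keep the tables of $q$, except that

$$p'(W\mid\cdot)=k_W+\Big(1-\frac{\tau_W}{\varepsilon}\Big)d_W\quad(W\in\mathbf M),\qquad p'(R=1\mid\cdot)=\pi\prod_{W\in\mathbf M}(1+\varepsilon\tau_W).$$

These are positive probability tables for small $\eta$. Averaging over $\tau_W$ gives

$$\mathbb E_{\tau_W}\big[p'(W\mid\cdot)\big]=k_W+d_W,\qquad \mathbb E_{\tau_W}\big[p'(W\mid\cdot)(1+\varepsilon\tau_W)\big]=k_W .$$

By the first identity, the law of $(\mathbf X,A,Y)$ under $p'$ is that under $q$. After summing out $Y$, each $L_W$ appears only in the table of $W$, which averages to $k_W$. Hence $p'(\mathbf x,a)=p(\mathbf x,a)$.

By the second identity, on $R=1$ the variables $L_W$ remain only in the table of $Y$. Averaging over them gives $p'(\mathbf x,a,y,R=1)=p(\mathbf x,a,y,R=1)$. The observed laws therefore agree.

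As $\eta\to0$, the law of $\mathbf O$ under $p'$ tends to that under $p_0$. So for small $\eta$, each d-connection of $\mathcal G$ gives dependence under $p'$ in every stratum. By Step 3, any further d-connection of $\mathcal G'$ omits $R$, and it gives such dependence by the choice of $q$. Thus $p'$ is regular.

Finally, Step 3 allows us to apply Lemma 3 to $p'$ with $V=A$. This yields regular models with the observed law of $p$ whose ACEs fill an open interval. No added edge touches $I$, so all of these models satisfy M3. ∎
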